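# One Hierarchy for Every Number of Clusters and Every Number of Outliers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A common way to handle outliers in hierarchical clustering is to cut the tree, keep the large clusters, and call the rest noise. We show that on a suitably built tree this is approximately optimal, in every finite metric space, for all numbers $k$ of clusters and $z$ of outliers at once.

For k-center we construct one hierarchy in which, for every $k$ and $z$, the $k$ largest clusters of some level miss at most $z$ points and have radius at most 80 times the optimum with $z$ outliers. Our main result concerns k-median and k-means, each with its own hierarchy. For every $k$, $z$ and $0<\varepsilon\le1$, the clusters of some level can be trimmed to a common radius so that the $k$ largest miss at most $(1+\varepsilon)z$ points and cost at most $(2/\varepsilon)^{O(1)}$ times the optimum with $z$ outliers. The hierarchy does not depend on $k$, $z$ or $\varepsilon$. For solutions taken from a single level, a polynomial dependence on $1/\varepsilon$ is necessary.

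The earlier construction of Lattanzi, Leonardi, Mirrokni and Razenshteyn treats k-center, needs $z$ in advance, and removes up to $z^2$ points, the same for all $k$. Our outliers may change with $k$ and $z$.

## 1. INTRODUCTION

Hierarchical clustering is useful because the number of clusters is rarely known beforehand. Dasgupta and Long [6] showed that postponing this choice costs only a constant factor for k-center, and Plaxton [15] showed the same for k-median and k-means.

With noisy data there is a second unknown, the number $z$ of outliers. Lattanzi, Leonardi, Mirrokni and Razenshteyn [10] initiated the worst-case study of hierarchical k-center with outliers. Given $z$, they find a *universal* set of at most $z^2$ outliers. They then build a hierarchy on the other points whose $k$-th level is within a constant factor of the best $k$-clustering with $z$ outliers. Their solution depends on $z$, exceeds the outlier budget quadratically, and is limited to the maximum radius.

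We ask whether the choice of outliers can be postponed too. Is there one hierarchy that contains a good solution for every pair $(k,z)$?

To answer this we read a hierarchy as density-based methods do [3]: we cut it at a level that may have more than $k$ clusters, and treat the small clusters as outliers. For sum objectives we also trim points that are far from their center. This is more permissive than the model of [10], since the centers kept for different $k$ need not be nested. Some relaxation is unavoidable when $z$ is unknown.

**Our Contributions.** We begin with two lower bounds, both on the real line.

1. If the $k$-clustering must use the first $k$ centers of the hierarchy, no hierarchy is good for all $z$, even with any constant factor more outliers (Lemma 1).

2. For k-median and k-means, solutions taken from a single level with $(1+\varepsilon)z$ outliers must lose a factor $\Omega(\varepsilon^{-1/2})$ for some $k$ and $z$ (Lemma 2).

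We then prove upper bounds for all finite metric spaces.

3. For k-center, one hierarchy gives an 80-approximation for all $k$ and $z$, with at most $k$ clusters and at most $z$ outliers (Theorem 3).

4. For sums of $p$-th powers of distances, with $p\ge1$ fixed, one hierarchy gives a $(2/\varepsilon)^{O(1)}$-approximation for all $k$, $z$ and $\varepsilon\in(0,1]$, with at most $k$ clusters and $(1+\varepsilon)z$ outliers (Theorem 5). The exponent depends on $p$ and is large.

5. The k-center hierarchy also gives a stochastic guarantee for all sample sizes at once (Corollary 12).

Both constructions are deterministic. They take time polynomial in $n$ and in the logarithm of the ratio between the largest and smallest distance, counting arithmetic operations and powers at unit cost.

Most of the work is in the fourth result. The outliers influence the tree, and the usual charging arguments lose a constant times their number. To lose only $\varepsilon z$ points we need a *local* guarantee, in which the harm done by a point decays with its distance from the optimal centers. We give an ordering of the centers and a rule for merging clusters that both have this property.

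## 2. RELATED WORK

Clustering with outliers for one pair $(k,z)$ was introduced by Charikar et al. [4]. Our k-center hierarchy applies their greedy disk algorithm to blocks of points, at geometrically growing scales as in [6]. Constant factors for k-median and k-means with exactly $z$ outliers appear in [5, 9, 8]. Jiang [8] also constructs, for given $k$ and $z$, a partition in which the inliers of a good solution occupy few more than $k$ cells. None of these results is hierarchical.

Without outliers, Mettu and Plaxton [13] order the points so that every prefix is a good k-median solution. They select a ball of large value and descend through smaller balls to a center. Dupré la Tour and Saulpic [7] simplify this method and extend it to k-means. We use the same scheme with a new descent rule. Plaxton [15] converts an ordering into a hierarchy while preserving the total cost up to a constant factor, and Lin et al. [12] give a general framework for nesting solutions. Our conversion must preserve truncated and locally weighted costs at all scales. Its analysis uses the good-$\lambda$ technique of Burkholder and Gundy [2]. Our last step is a form of region growing [11].

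Balcan, Liang and Gupta [1] build noise-tolerant hierarchies under separation assumptions on the data. Pellizzoni, Pietracaprina and Pucci [14] answer k-center queries with outliers in doubling metrics from one cover tree. They extract a coreset and cluster it anew, so the output clusters need not be clusters of the tree. We know of no earlier hierarchy with worst-case guarantees for all $k$ and $z$.

## 3. PRELIMINARIES

Let $(X,d)$ be a metric space with $n\ge2$ points, and let $B(y,r)=\{x\in X:d(x,y)\le r\}$. Centers are points of $X$. For integers $k\ge1$ and $z\ge0$ and a fixed $p\ge1$, define

$$\mathrm{RAD}_k^z=\min_{C,O}\ \max_{x\notin O}d(x,C),\qquad \mathrm{OPT}_k^z=\min_{C,O}\ \sum_{x\notin O}d(x,C)^p,$$

where $1\le|C|\le k$ and $|O|\le z$. An empty maximum is zero. The cases $p=1$ and $p=2$ are k-median and k-means.

As in [10], a *hierarchy* is an ordering $c_1,\dots,c_n$ of the points together with a parent $\pi(c_i)\in\{c_1,\dots,c_{i-1}\}$ for each $i>1$. Put $N_t=\{c_1,\dots,c_t\}$. At *level* $t$, the center $a_t(x)$ of a point $x$ is the first member of $N_t$ in the sequence $x,\pi(x),\pi(\pi(x)),\dots$. Points with the same center form a cluster, so level $t-1$ arises from level $t$ by merging two clusters. We write

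$$v_t(x)=d(x,N_t),\qquad h_t(x)=d(x,a_t(x)).$$

The solution $\mathrm{Cut}(t,D,k)$ first removes from each cluster of level $t$ the points with $h_t(x)>D$. It then keeps the $k$ largest of the trimmed clusters, or all of them if $t\le k$. Ties are broken arbitrarily. Its cost is the sum of $h_t(x)^p$ over the kept points, and all other points are *discarded*.

We write $A\lesssim B$ if $A\le CB$ for a constant $C$ depending only on $p$. Powers of two may have negative exponents.

## 4. OUTLIERS AND LEVELS OF A HIERARCHY

### 4.1 Lower bounds

#### 4.1.1 The first k centers do not suffice

**Lemma 1.** *For all $\alpha,\beta\ge1$ there is a finite subset of the line in which no pair of centers is an $\alpha$-approximation with $\beta z$ outliers for both $z=0$ and $z=1$. This holds for k-center and for every fixed $p$.*

*Proof.* Take $m>\beta$ points in $[0,\xi]$, another $m$ in $[1,1+\xi]$, and one point at $L$, where $\xi\le1/2$. For $z=0$ the optimum is bounded independently of $L$. So for large $L$ the last point must be a center.

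One of the two groups is then at distance at least $1/2$ from both centers, and it cannot be discarded entirely. For $z=1$, however, the optimum tends to zero with $\xi$. ∎

#### 4.1.2 Sum objectives need extra outliers

**Lemma 2.** *Let $p\ge1$ and $0<\varepsilon\le1$. Suppose every finite subset of the line has a hierarchy in which, for all $k$ and $z$, one can keep at least $n-(1+\varepsilon)z$ points from at most $k$ clusters of one level at cost at most $\alpha\,\mathrm{OPT}_k^z$. Then $\alpha\ge1/\sqrt{3\varepsilon}$. In particular, no constant factor is possible with only $z$ outliers.*

*Proof.* The hypothesis extends to coincident points. Indeed, separate them slightly and pass to the limit: costs are continuous, and there are finitely many hierarchies and selections.

Let $z_0=\lceil1/\varepsilon\rceil$ and $m=\lfloor(1+\varepsilon)z_0\rfloor+1$. Then $m>(1+\varepsilon)z_0$ and $m-z_0\le2\varepsilon m$. Define $\gamma<1$ by $\gamma^p=\sqrt{\varepsilon/3}$. Place groups of $3m,m,3m,3m$ points at $0,1,3,3+\gamma$, respectively. Since $\mathrm{OPT}_4^0=0$, level 4 consists of the four groups. Level 3 merges two of them.

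If these are not the last two groups, every level $t\le3$ has total cost at least $m$. Since $\mathrm{OPT}_3^0\le3m\gamma^p$, we get $\alpha\ge1/(3\gamma^p)=1/\sqrt{3\varepsilon}$.

Otherwise take $k=3$ and $z=z_0$. Centers at $0,3,3+\gamma$ give $\mathrm{OPT}_3^{z_0}\le m-z_0\le2\varepsilon m$. Three clusters of a level $t\ge4$ miss a whole group, which exceeds the budget. At a level $t\le3$ the last two groups share a center, and more than $2m$ points of each must be kept. This costs at least $2m\gamma^p$, so $\alpha\ge\gamma^p/\varepsilon=1/\sqrt{3\varepsilon}$. ∎

### 4.2 Upper bound for k-center

**Theorem 3.** *Every finite metric space has a hierarchy such that, for all $k$ and $z$, some level $t$ satisfies the following:*

- *its $k$ largest clusters (all of them if $t\le k$) contain at least $n-z$ points;*
- *$h_t(x)\le80\,\mathrm{RAD}_k^z$ for every $x$.*

We build nested partitions $P_j$ in which every block has a representative. Choose $j_0$ with $10^{j_0}$ below the smallest distance, and let $P_{j_0}$ consist of singletons. Run Algorithm 1 for $j=j_0+1,j_0+2,\dots$, up to the first $j$ for which $10^j$ is at least the diameter.

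**Algorithm 1** (from $P_{j-1}$ to $P_j$). Put $r=10^j$. For $i=1,2,\dots$, while some block of $P_{j-1}$ is unused:

1. Choose $y\in X$ maximizing the total size of the unused blocks that meet $B(y,r)$. Let $G_i$ be their union.
2. Let $E_i$ be the union of $G_i$ and all unused blocks at distance at most $2r$ from $G_i$. Mark the blocks in $E_i$ as used.
3. Add $E_i$ to $P_j$. Give it the representative of any block in $G_i$.

**Lemma 4.** *Every point is within $8\cdot10^j$ of its representative in $P_j$. For $j>j_0$ and every $k$, the $k$ largest blocks of $P_j$ contain at least as many points as any union of $k$ balls of radius $10^j$.*

*Proof.* By induction, the blocks of $P_{j-1}$ have radius at most $R=0.8r$. Every point of $G_i$ is within $R+2r+2R$ of the new representative. Every point of $E_i$ is within a further $2r+2R$. The total is $5R+4r=8r$.

For the second claim we may assume that $P_j$ has at least $k$ blocks. The sizes $|G_i|$ are nonincreasing. A ball of radius $r$ that meets $G_i$ is contained in $E_1\cup\dots\cup E_i$, so it meets no later set $G_{i'}$.

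Suppose that $q$ of the $k$ given balls meet none of $G_1,\dots,G_k$. The other balls lie inside $E=E_1\cup\dots\cup E_k$. By the choice of $G_k$, each of the $q$ balls has at most $|G_k|$ points outside $E$. On the other hand, at least $q$ of the sets $G_1,\dots,G_k$ meet none of the balls. They supply at least $q|G_k|$ points of $E$ outside the union of the balls. ∎

*Proof of Theorem 3.* Order the points by decreasing value of the last $j$ at which they are representatives. Let $\pi(c)$ be the representative of the block of $c$ in the first partition in which $c$ is not a representative. Then every $P_j$ is a level of the hierarchy, with its representatives as centers.

If $\mathrm{RAD}_k^z=0$, then $n\le k+z$ and level $n$ works. Otherwise choose $j$ with $10^{j-1}<\mathrm{RAD}_k^z\le10^j$ and apply Lemma 4. ∎

## 5. HIERARCHICAL K-MEDIAN AND K-MEANS WITH OUTLIERS

**Theorem 5.** *For every $p\ge1$ there is a constant $C_p$ such that every finite metric space has a hierarchy with the following property. For all $k\ge1$, $z\ge0$ and $0<\varepsilon\le1$, there are $t$ and $D$ for which $\mathrm{Cut}(t,D,k)$*

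- *discards at most $(1+\varepsilon)z$ points;*
- *has cost at most $(2/\varepsilon)^{C_p}\,\mathrm{OPT}_k^z$.*

Given $k$, $z$ and $\varepsilon$, such a cut can be found by trying every level $t$ and every $D\in\{h_t(x):x\in X\}$.

The theorem will follow from a local guarantee. Fix a nonempty set $C^*$ of at most $k$ centers, and put

$$g(x)=d(x,C^*),\qquad \varphi(u)=\min(u^p,u^{-1/2}),\qquad \Psi(D)=\sum_{x\in X}\varphi\big(g(x)/D\big),$$

with $\varphi(0)=0$. A point contributes little to $\Psi(D)$ if its distance from $C^*$ is either much smaller or much larger than $D$.

**Lemma 6.** *There is a constant $\Gamma=\Gamma(p)\ge1$ for which the hierarchy of Algorithms 2 and 3 below has the following property. For every $k$, every such $C^*$ and every power of two $D$, some $\mathrm{Cut}(t,D,k)$ discards at most*

$$L(D):=|\{x:g(x)>D\}|+\Gamma\,\Psi(D)$$

*points and has cost at most $L(D)\,D^p$.*

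Sections 5.1–5.3 prove Lemma 6, and Section 5.4 chooses $D$.

### 5.1 Ordering the centers

Consider pairs $(y,r)$ with $y\in X$ and $r$ a power of two. We call them balls, and define $\mathrm{val}(y,r)=r^p|B(y,r)|$. Set

$$\kappa=\frac1{p+1/2},\qquad \sigma(u)=3+\min(u,2)^\kappa\in[3,5].$$

A ball $(y',r')$ is *eligible* for $(y,r)$ if

$$d(y,y')+20r'\le r\,\sigma\!\left(\frac{\mathrm{val}(y',r')}{\mathrm{val}(y,r)}\right).\tag{1}$$

Thus the search region is slightly larger for more valuable balls. This keeps a descent from ending right next to a much more valuable ball that it narrowly missed.

Eligibility implies $r'\le r/4$, and $(y,r/8)$ is always eligible. Values tend to zero with the radius, so there is an eligible ball of maximum value.

The *chain* from $(y_0,r_0)$ is the infinite sequence in which $(y_{j+1},r_{j+1})$ is a most valuable ball eligible for $(y_j,r_j)$. By (1), $d(y_j,y_{j+1})\le5r_j-5r_{j+1}$. So the points $y_j$ are eventually equal to one point $c$, the *end* of the chain, and

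$$d(y_j,c)\le5r_j\quad\text{for all }j.\tag{2}$$

**Algorithm 2** (the ordering).

1. Let $c_1$ be the end of the chain from any ball whose radius is at least the diameter.
2. For $t=1,\dots,n-1$, choose a most valuable ball $(y,r)$ with $d(y,N_t)>256r$. Let $c_{t+1}$ be the end of its chain.

By (2), $c_{t+1}\notin N_t$. Let $f_t$ be the value of the first ball in the chain of $c_t$. Then $f_1\ge\dots\ge f_n>0$, and

$$d(y,N_t)>256r\quad\Longrightarrow\quad\mathrm{val}(y,r)\le f_t.\tag{3}$$

For the running time, let $d_{\min}$ be the smallest distance. Step 2 needs only radii at least $d_{\min}/512$. The successor of a ball of radius $r$ has radius at least $r/(8n)$, and a chain can be stopped once $5r_j<d_{\min}$.

We now give each center a territory. Let $c=c_t$ have chain $(y_j,r_j)$, with values $U_j$. For $0<f\le f_t$, let $i$ be the largest index with $U_i\ge f/2$. Define

$$\eta=\frac{1-2^{-\kappa}}2,\qquad \lambda=\eta\,r_i\left(\frac f{U_i}\right)^{\kappa},\qquad Z_f(c)=B(y_i,2r_i)\cup B(c,\lambda+7r_{i+1}).$$

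Since $f/U_i\le2$, we have $\lambda\le r_i/2$. Together with (2), this gives

$$Z_f(c)\subseteq B(c,7r_i).\tag{4}$$

**Lemma 7.** *Let $c=c_t$ and $0<f\le f_t$.*

*(a) If $0<f'\le f$, then $Z_{f'}(c)\subseteq Z_f(c)$.*

*(b) If $\mathrm{val}(y,r)\ge f$ and $d(y,c)>256r$, then $B(y,12r)$ is disjoint from $Z_f(c)$.*

*(c) The sets $Z_f(c_1),\dots,Z_f(c_t)$ are pairwise disjoint.*

*Proof.* (a) If the index $i$ is the same for $f'$, only $\lambda$ changes, and it does not increase. Otherwise the index grows, and (4) gives $Z_{f'}(c)\subseteq B(c,7r_{i+1})$.

(b) We show that an intersection would make $(y,r)$ eligible for $(y_i,r_i)$. That is impossible, because $U_{i+1}<f/2$ is the largest eligible value.

Suppose $B(y,12r)$ meets $B(y_i,2r_i)$. Then $256r<d(y,c)\le12r+7r_i$, so $32r\le r_i$. Hence $d(y_i,y)+20r\le2r_i+32r\le3r_i$, and (1) holds.

Suppose $B(y,12r)$ meets $B(c,\ell)$, where $\ell=\lambda+7r_{i+1}$. Then $256r<d(y,c)\le\ell+12r$, so $d(y,c)+20r\le2\ell$. Using (2), and then (1) for the ball $(y_{i+1},r_{i+1})$, we obtain

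$$\begin{aligned}d(y_i,y)+20r&\le d(y_i,y_{i+1})+19r_{i+1}+2\lambda\\&\le r_i\big(3+2^{-\kappa}(f/U_i)^\kappa\big)+2\lambda=r_i\,\sigma(f/U_i).\end{aligned}$$

Since $\sigma$ is nondecreasing, (1) holds again.

(c) Let $j<j'\le t$, and let $(y,r)$ be the first ball in the chain of $c_{j'}$. Its value is at least $f$, and $d(y,c_j)>256r$. By (2) and (4), $Z_f(c_{j'})\subseteq B(y,12r)$. Now apply (b) to $c_j$. ∎

### 5.2 Counting the centers near a solution

Algorithms 2 and 3 are unaffected when all distances and radii are divided by a power of two. In this subsection and the next we therefore assume $D=1$, and write $\Psi=\Psi(1)$.

For a point $c$ with $g(c)\le2$ and chain $(y_j,r_j)$, define

$$\mathrm{pay}(c)=\sum_{j:\ g(y_j)>2r_j}|B(y_j,r_j)|\,\varphi(r_j).$$

**Lemma 8.** *(a) $\sum_{c:\,g(c)\le2}\mathrm{pay}(c)\lesssim\Psi$.*

*(b) If $g(c)\le2$ and $Z_f(c)\cap C^*=\emptyset$, then $f\lesssim\mathrm{pay}(c)$.*

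*Proof.* (a) A point $x$ lies in at most one chain ball of each radius $r$. Indeed, radii within a chain are distinct. If two chains had balls of radius $r$ containing $x$, their ends would be within $12r$ of each other by (2). But Algorithm 2 and (2) place the later end at distance more than $251r$ from the earlier one.

If $x$ lies in a ball of radius $r$ counted in the sum, then $r<g(x)\le2+6r$. When $g(x)\le4$, the total charge to $x$ is at most $\sum_{r<g(x)}r^p\le2g(x)^p\lesssim\varphi(g(x))$. When $g(x)>4$, we have $g(x)/12<r<g(x)$. There are at most four such radii, and each charges at most $\sqrt{12}\,\varphi(g(x))$.

(b) Let $i$ and $\lambda$ be as in the definition of $Z_f(c)$. Since this set avoids $C^*$, the ball $(y_i,r_i)$ is counted in $\mathrm{pay}(c)$, and $\lambda<g(c)\le2$. If $r_i\le1$, the ball contributes $U_i\ge f/2$. Otherwise it contributes

$$U_i\,r_i^{-1/\kappa}=f\,(\eta/\lambda)^{1/\kappa}\ge f\,(\eta/2)^{1/\kappa}.\qquad∎$$

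Let $H_t=\{c\in N_t:g(c)\le2\}$. The next lemma says that we may stop just before $H_t$ exceeds $k$ points, however many centers have been spent on distant outliers.

**Lemma 9.** *Let $t$ be the largest index with $|H_t|\le k$. Then*

$$\sum_{x:\,g(x)\le1}v_t(x)^p\lesssim\Psi.$$

*Proof.* If $t=n$, the left side is zero. Otherwise $|H_t|=k$. Put $f=f_t$.

For $y\in C^*\setminus N_t$, let $r_y$ be the largest power of two with $256r_y<v_t(y)$, and put $e(y)=\mathrm{val}(y,r_y)$. For $y\in C^*\cap N_t$, put $e(y)=0$. By (3), $e(y)\le f$ in all cases.

Let $y$ be a nearest point of $C^*$ to $x$. If $y\in N_t$, then $v_t(x)\le g(x)$. Otherwise $v_t(x)\le g(x)+512r_y$. This is at most $513r_y$ for $x\in B(y,r_y)$, and at most $513g(x)$ for the other points. Therefore

$$\sum_{x:\,g(x)\le1}v_t(x)^p\le513^p\Big(\Psi+\sum_{y\in C^*}e(y)\Big).\tag{5}$$

Partition $H_t$ into $H^0$, $H^1$ and $H^2$ according to whether $Z_f(c)$ contains zero, one, or at least two points of $C^*$.

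Let $c\in H^1$, and let $y$ be the point of $C^*$ in $Z_f(c)$. Suppose $e(y)>0$. Lemma 7(b), applied to the ball $(y,r_y)$, shows that $y\notin Z_{e(y)}(c)$. By Lemma 7(a), this smaller territory contains no other point of $C^*$ either. Lemma 8(b) then gives $e(y)\lesssim\mathrm{pay}(c)$.

Let $m$ be the number of points of $C^*$ outside the territories of $H^1$. The territories are disjoint, so $|H^2|\le m/2$ and

$$m\le k-|H^1|=|H^0|+|H^2|\le|H^0|+m/2.$$

Thus these $m$ points contribute at most $mf\le2f|H^0|$ to $\sum_ye(y)$. By Lemma 8(b), this is $\lesssim\sum_{c\in H^0}\mathrm{pay}(c)$.

Lemma 8(a) now gives $\sum_ye(y)\lesssim\Psi$, and (5) completes the proof. ∎

### 5.3 Choosing the parents

Lemma 9 bounds distances to the nearest center. In a hierarchy a point must follow its ancestors, which may lead it far away. To limit this drift, we attach each subtree to the earliest center within a radius suited to that subtree.

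**Algorithm 3** (the parents). For $b=c_n,c_{n-1},\dots,c_2$:

1. Let $T(b)$ consist of $b$ and its descendants, which are already determined. For $x\in T(b)$, let $s(x,b)$ be the total length of the tree edges from $x$ to $b$.
2. Put $m_b(R)=|\{x\in T(b):s(x,b)\le R\}|$. Let $\delta(b)$ be the distance from $b$ to the nearest earlier point.
3. Choose $R(b)$ to maximize $m_b(R)/\sqrt R$ over $R\ge\delta(b)$.
4. Let $\pi(b)$ be the earliest point of $B(b,2R(b))$. Give the edge from $b$ to $\pi(b)$ the length $2R(b)$.

The maximum in step 3 is attained at $\delta(b)$ or at one of the values $s(x,b)$. The parent precedes $b$ because $R(b)\ge\delta(b)$. Also $d(x,b)\le s(x,b)$.

Call $K(b)=\{x\in T(b):s(x,b)\le R(b)\}$ the *core* of $b$. We use three facts.

- **(F1)** For $R\ge\delta(b)$, step 3 gives $m_b(R)\le|K(b)|\sqrt{R/R(b)}$.
- **(F2)** If $b'$ is a proper ancestor of $b$ and $x\in K(b)\cap K(b')$, then $R(b')\ge s(x,b')\ge2R(b)$.
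- **(F3)** If $\pi(b)\notin N_t$, then $B(b,2R(b))$ avoids $N_t$. Hence $v_t(x)>R(b)$ for all $x\in K(b)$.

**Lemma 10.** *Let $\omega:X\to(0,\infty)$ satisfy $\omega(x)\le\omega(y)\sqrt{1+d(x,y)}$ for all $x,y$. For any ordering of $X$, the parents chosen by Algorithm 3 satisfy, for every $t$,*

$$\sum_x\omega(x)\min(h_t(x),1)^p\lesssim\sum_x\omega(x)\min(v_t(x),1)^p.$$

*Proof.* Write $v=v_t$, and let $\omega(A)$ denote the total weight of a set $A$. For $x\notin N_t$, let $\mathrm{top}(x)$ be the last point outside $N_t$ on the path from $x$ to the root, and put $s(x)=s(x,\mathrm{top}(x))$. For $x\in N_t$, put $s(x)=0$. For $x\notin N_t$ we have

$$h_t(x)\le s(x)+2R(\mathrm{top}(x)).\tag{6}$$

Let $V$ be the right-hand sum in the lemma, and let $S=\sum_x\omega(x)\min(s(x),1)^p$.

*Step 1: $S\lesssim V$.* Fix $0<u\le1$, and define

$$E=\{x:s(x)>2u,\ v(x)\le u\},\qquad \mathcal B=\{b:s(b)>u,\ R(b)<u\}.$$

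Whenever $s(b)>0$ we have $\pi(b)\notin N_t$, so (F3) applies to $b$.

Take $x\in E$, and consider the points $b$ on its path with $s(x,b)\le u$, including $x$ itself. Each has $s(b)>u$. Each also has $R(b)<u$, since otherwise $x\in K(b)$ and (F3) would give $v(x)>u$. So all these points lie in $\mathcal B$. Their edge lengths $2R(b)$ add up to more than $u$. Summing over $x\in E$ gives

$$u\,\omega(E)\le\sum_{b\in\mathcal B}2R(b)\ \omega\{x\in T(b):s(x,b)\le u\}.$$

The last set contains $K(b)$ and has diameter at most 2, so weights within it differ by a factor of at most $\sqrt3$. By (F1), its weight is at most $\sqrt{3u/R(b)}\,\omega(K(b))$. Hence

$$\omega(E)\le2\sqrt3\,\sum_y\omega(y)\sum_{b\in\mathcal B:\ y\in K(b)}\sqrt{R(b)/u}.$$

Every $y$ with a nonempty inner sum has $s(y)>u$. The radii in its inner sum at least double along its path by (F2), and they are below $\min(u,v(y))$ by (F3). Since $2\sqrt3/(1-2^{-1/2})<12$, we get

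$$\omega(E)\le12\sum_{y:\,s(y)>u}\omega(y)\sqrt{\min(1,v(y)/u)}.$$

For $M\ge1$, split this sum according to whether $v(y)\le u/M$. Adding the points with $v>u$, which were left out of $E$, gives

$$\omega\{s>2u\}\le\frac{12}{\sqrt M}\,\omega\{s>u\}+13\,\omega\{v>u/M\}.$$

Multiply by $pu^{p-1}$ and integrate over $0<u\le1$. This yields

$$2^{-p}S\le\frac{12}{\sqrt M}S+13M^pV.$$

Taking $\sqrt M=24\cdot2^p$ proves $S\lesssim V$.

*Step 2: the last edge.* Fix $b\notin N_t$ with $\pi(b)\in N_t$. Put $R=R(b)$ and $\mu=\min(R/8,1)$, so that $\min(R,1)\le8\mu$. We claim that

$$\mu^p\,\omega(T(b))\le6\sum_{x\in T(b)}\omega(x)\big(\min(s(x),1)^p+\min(v(x),1)^p\big).\tag{7}$$

Let $F=\{x\in T(b):s(x)\le\mu,\ v(x)\le\mu\}$. For each $x\in T(b)\setminus F$, the expression in parentheses is at least $\mu^p$. So it suffices to show $\omega(F)\le5\,\omega(T(b)\setminus F)$.

Assume $F\ne\emptyset$. Then $\delta(b)\le v(b)\le2\mu\le R/4$, and (F1) gives

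$$|F|\le m_b(2\mu)\le|K(b)|\sqrt{2\mu/R}\le|K(b)|/2.$$

So the set $G=\{y\in K(b):s(y)>2\mu\}$, which is disjoint from $F$, contains at least half of $K(b)$. It follows that $|F|\le2\sqrt{2\mu/R}\,|G|$. Any point of $F$ is within $2R$ of any point of $G$. Therefore

$$\omega(F)\le2\sqrt{2\mu/R}\,\sqrt{1+2R}\ \omega(G)\le2\sqrt{1/4+4}\ \omega(G)\le5\,\omega(G).$$

This proves (7).

These subtrees $T(b)$ partition $X\setminus N_t$. Summing (7) over them and using (6), we bound the left side of the lemma by a constant times $S+V$. Step 1 finishes the proof. ∎

*Proof of Lemma 6.* Scale so that $D=1$, and take $t$ from Lemma 9. The weight $\omega(x)=(1+g(x))^{-1/2}$ satisfies the hypothesis of Lemma 10, since $1+g(y)\le(1+g(x))(1+d(x,y))$. It lies in $[1/\sqrt2,1]$ when $g(x)\le1$, and it is at most $\varphi(g(x))$ otherwise. Lemmas 10 and 9 give

$$\sum_{g(x)\le1}\min(h_t(x),1)^p\lesssim\sum_{g(x)\le1}v_t(x)^p+\sum_{g(x)>1}\varphi(g(x))\lesssim\Psi.$$

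Choose $\Gamma\ge1$, depending only on $p$, so that the left side is at most $\Gamma\Psi$.

All but at most $L(1)$ points satisfy both $g(x)\le1$ and $h_t(x)\le1$. Their centers belong to $H_t$, so they lie in at most $k$ trimmed clusters. The $k$ largest trimmed clusters contain at least as many points.

The kept points with $g(x)\le1$ cost at most $\Gamma\Psi$ in total. Each other kept point costs at most 1. So the cost is at most $L(1)$. ∎

### 5.4 Choosing the trimming radius

An outlier increases $\Psi(D)$ mainly when its distance from $C^*$ is comparable to $D$. Once $D$ is much larger than that distance, the point no longer counts as an outlier, which frees part of the budget. We show that the freed budget covers the loss within $O(\log(2/\varepsilon))$ doublings of $D$.

*Proof of Theorem 5.* Let $C^*$ and $O$ be optimal, and put $\Delta=\mathrm{OPT}_k^z$.

If $z=0$, choose a power of two $D$ that exceeds the diameter and has $L(D)=\Gamma\Delta/D^p<1$. Lemma 6 gives a cut that discards nothing and costs at most $\Gamma\Delta$. If $\Delta=0$, then $n\le k+z$ and level $n$ works. So assume $z\ge1$ and $\Delta>0$.

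Let $D_0$ be the smallest power of two with $(1+\Gamma)\Delta/D_0^p\le\varepsilon z/2$, and let $D_j=2^jD_0$ for $j\ge0$. A point $x$ contributes at most $(1+\Gamma)(g(x)/D_j)^p$ to $L(D_j)$. So the points outside $O$ contribute at most $\varepsilon z/2$ in total. Put

$$q_j=|\{x\in O:g(x)\le D_j\}|,\qquad \psi_j=\sum_{x\in O}\varphi(g(x)/D_j).$$

Then $L(D_j)\le\varepsilon z/2+z-q_j+\Gamma\psi_j$. Call $j$ *good* if $\Gamma\psi_j\le\varepsilon z/2+q_j$. For a good $j$ we have $L(D_j)\le(1+\varepsilon)z$.

Let $W_j=\psi_0+\dots+\psi_j$. For every $u\ge0$,

$$\sum_{i\in\mathbb Z}\varphi(2^iu)\le2+\frac1{1-2^{-1/2}}<6.$$

Hence each point of $O$ contributes at most 6 to $W_j$. If $g(x)>D_j$, its terms form a geometric series with sum at most $6\varphi(g(x)/D_j)$. Therefore

$$W_j\le6z\qquad\text{and}\qquad W_j\le6(q_j+\psi_j).$$

If $j\ge1$ is not good, then $q_j<\Gamma\psi_j$. This gives $W_j\le12\Gamma\psi_j$, and so

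$$W_{j-1}\le\Big(1-\frac1{12\Gamma}\Big)W_j.$$

If none of $0,\dots,J$ is good, it follows that

$$\frac{\varepsilon z}{2\Gamma}<W_0\le6z\,e^{-J/(12\Gamma)}.$$

Hence some $j\le1+12\Gamma\ln(12\Gamma/\varepsilon)$ is good.

Apply Lemma 6 with $D=D_j$. The cut discards at most $(1+\varepsilon)z$ points. By the minimality of $D_0$, its cost is at most

$$2zD_j^p\le2^{pj}\cdot\frac{2^{p+2}(1+\Gamma)}{\varepsilon}\,\Delta\le(2/\varepsilon)^{C_p}\Delta$$

for a suitable constant $C_p$. ∎

## 6. STOCHASTIC HIERARCHICAL CLUSTERING

Let $Y$ consist of $m$ independent uniform samples from $X$. Let $\bar r_{k,m}$ be the expected optimal k-center radius of $Y$. For given $m$ and $K$, Lattanzi et al. [10] obtain a 48-approximation of $\bar r_{k,m}$ for all $k\le K$, using a common set of $2K(K-1)n\ln n/m$ outliers.

Their counting argument combines with Theorem 3 to give a hierarchy that needs neither $m$ nor $K$. The outliers now depend on $k$ and $m$, and their number is linear in $k$.

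**Corollary 12.** *In the hierarchy of Theorem 3, for all $k$ and $m$, some level has radius at most $160\,\bar r_{k,m}$, and its $k$ largest clusters miss at most $n(k\ln n+1)/m$ points.*

*Proof.* Put $\theta=(k\ln n+1)/m$. By Markov's inequality, with probability at least $1/2$ the sample is covered by $k$ balls of radius $2\bar r_{k,m}$. There are at most $n^k$ such families of balls. If each missed more than $\theta n$ points, that probability would be at most $n^ke^{-\theta m}=1/e$. So $\mathrm{RAD}_k^{\lfloor\theta n\rfloor}\le2\bar r_{k,m}$, and Theorem 3 applies. ∎

## 7. CONCLUSIONS

For k-center, k-median and k-means, both the number of clusters and the number of outliers can be chosen after the hierarchy is built. The outlier budget can be met exactly for k-center. For the sum objectives, exceeding it by a factor $1+\varepsilon$ gives an approximation factor polynomial in $1/\varepsilon$, and single-level solutions cannot avoid a polynomial loss. We have not optimized the factor 80, and the correct exponent between Lemma 2 and Theorem 5 remains open.

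## REFERENCES

[1] M.-F. Balcan, Y. Liang, and P. Gupta. Robust hierarchical clustering. *JMLR*, 15, 2014.

[2] D. L. Burkholder and R. F. Gundy. Extrapolation and interpolation of quasi-linear operators on martingales. *Acta Math.*, 124, 1970.

[3] R. J. G. B. Campello, D. Moulavi, and J. Sander. Density-based clustering based on hierarchical density estimates. In *PAKDD*, 2013.

[4] M. Charikar, S. Khuller, D. M. Mount, and G. Narasimhan. Algorithms for facility location problems with outliers. In *SODA*, 2001.

[5] K. Chen. A constant factor approximation algorithm for k-median clustering with outliers. In *SODA*, 2008.

[6] S. Dasgupta and P. M. Long. Performance guarantees for hierarchical clustering. *JCSS*, 70, 2005.

[7] M. Dupré la Tour and D. Saulpic. Faster and simpler greedy algorithm for k-median and k-means. arXiv:2407.11217, 2024.

[8] T. Jiang. A combinatorial (9+ε)-approximation for k-means with outliers. arXiv:2612.26117, 2026.

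[9] R. Krishnaswamy, S. Li, and S. Sandeep. Constant approximation for k-median and k-means with outliers via iterative rounding. In *STOC*, 2018.

[10] S. Lattanzi, S. Leonardi, V. Mirrokni, and I. Razenshteyn. Robust hierarchical k-center clustering. In *ITCS*, 2015.

[11] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM*, 46, 1999.

[12] G. Lin, C. Nagarajan, R. Rajaraman, and D. P. Williamson. A general approach for incremental approximation and hierarchical clustering. *SIAM J. Comput.*, 39, 2010.

[13] R. R. Mettu and C. G. Plaxton. The online median problem. *SIAM J. Comput.*, 32, 2003.

[14] P. Pellizzoni, A. Pietracaprina, and G. Pucci. Fully dynamic clustering and diversity maximization in doubling metrics. arXiv:2302.07771, 2023.

[15] C. G. Plaxton. Approximation algorithms for hierarchical location problems. *JCSS*, 72, 2006.
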